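# Streaming team formation on an integer lattice: A short proof for unit weights and a correction for general weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** DR-submodular function; Integer lattice; Bicriteria approximation; Streaming algorithm; Knapsack constraint

## Abstract

Choosing a team within a budget $K$ can be modeled as maximizing $u-v$ on an integer lattice, where $u$ is monotone DR-submodular and $v$ is non-negative and linear. Tan et al. (2026) state that a one-pass threshold algorithm reaches the value $T=\frac{3-\sqrt5}{2}u(x^*)-v(x^*)$, where $x^*$ is optimal. For general knapsack weights this is false, and we give a short proof of the corrected statement. If $T>0$ and the weights are positive integers at most $W\le K$, the algorithm reaches $\theta T$ with $\theta=(K-W+1)/K$, and this factor is exact. For unit weights this is the stated bound in full. The same inequality handles an unknown threshold without estimating the optimum, giving $(1-\varepsilon)\theta T$ with $O(K/\varepsilon)$ space and $O(\varepsilon^{-1}\log^2K)$ queries per element. A rising threshold removes the factor $\theta$ when $W\le K/6$. We do not obtain the full bound for arbitrary weights.

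## 1. Introduction

Online labor platforms offer more candidates than a recruiter can keep under review, so a team often has to be chosen in one pass. Each new member adds less as the team grows, while salaries simply add up. Nikolakaki et al. (2021) therefore measured a team by a monotone submodular benefit $u$ minus a linear cost $v$. For sets of bounded cardinality, they and, independently, Kazemi et al. (2021) gave streaming algorithms with the bicriteria ratio $(\frac{3-\sqrt5}{2}-\varepsilon,1)$. Wang et al. (2022) also studied this setting.

On an integer lattice an element may be chosen several times. Soma and Yoshida (2018) found the number of copies by combining thresholds with binary search. Tan et al. (2026) applied this approach to the streaming problem

$$\max\ u(x)-v(x)\quad\text{s.t.}\quad x\in\mathbb N^E,\quad x\le b,\quad \omega^Tx\le K. \tag{1}$$

Let $x^*$ be an optimal solution, and put

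$$T=\tfrac{3-\sqrt5}{2}\,u(x^*)-v(x^*).$$

Their main result has two parts. Their Theorem 1 asserts that the threshold $T/K$ yields value at least $T$. Their Theorem 2 dispenses with knowledge of $T$, using $O(\varepsilon^{-1}K\log K)$ space and $O(\varepsilon^{-1}\log^2K)$ time per element. Its displayed bound has an unmatched parenthesis, and we read it as the bound $(1-\varepsilon)T$ at which its proof arrives.

Neither part holds for general weights (Section 5). The published argument treats every run that leaves some budget unused as if it had never refused an element for lack of room. This is justified for unit weights, but not otherwise. Assuming $T>0$ and positive integer weights at most $W\le K$, and writing $\theta=(K-W+1)/K$, we contribute the following.

1. **Exact guarantee:** The algorithm with threshold $T/K$ reaches $\theta T$, and no larger factor is valid for any $K$ and $W$. For unit weights, $\theta=1$.
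2. **Direct proof for an unknown threshold:** The value $(1-\varepsilon)\theta T$ is reached within the stated time and in only $O(K/\varepsilon)$ space.
3. **Repairs for non-unit weights:** A modified algorithm satisfies both bounds without the factor $\theta$ when $W\le K/6$. For every $W$, the value $0.72(1-\varepsilon)T$ is reachable.

The simplest earlier proofs known to us are those of Nikolakaki et al. (2021) and Kazemi et al. (2021) for sets. The cost scaling, the constant, and the elementary estimates in Lemma 1 are theirs. They tune a threshold to the optimum, bound full and unfilled solutions separately, and match the two bounds. A second stage then confines the optimum to an interval, so that one of several guesses is accurate.

We use a single inequality, which says that a run of low value certifies a low optimum. We apply it to a threshold determined by the *output* value. The matching of two bounds, the interval for the optimum, and the analysis of an approximately correct guess are then unnecessary. For a known threshold this condenses the earlier argument, and for an unknown threshold it removes a stage. The grid of thresholds is due to Badanidiyuru et al. (2014). Pruning it by the best current value, with the resulting space bound, is due to Kazemi et al. (2019).

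## 2. Preliminaries

The elements of the finite set $E$ arrive once each, in arbitrary order. Let $\chi_e$ be the unit vector of $e$, let $x\vee y$ be the coordinatewise maximum, and write $h(y\mid x)=h(x+y)-h(x)$ for any function $h$.

The function $u:\mathbb N^E\to\mathbb R_+$ is non-decreasing with $u(0)=0$. It is DR-submodular, meaning that $u(\chi_e\mid y)\le u(\chi_e\mid x)$ whenever $x\le y$. The function $v$ is linear and non-negative.

The budget $K\ge2$ and the weights $1\le\omega(e)\le W$ are integers, and $\omega(x)$ stands for $\omega^Tx$. A vector is feasible if it satisfies the constraints of (1). We ignore elements for which $\chi_e$ is infeasible, so we may take $W\le K$. Space is counted in stored elements and numbers, and time in value queries.

Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2=\varphi+1$ and $\varphi^{-2}=(3-\sqrt5)/2$. Define

$$g=u-v,\qquad f=u-\varphi^2v.$$

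Both functions are DR-submodular, and

$$f\le g,\qquad u+f/\varphi=\varphi g,\qquad f(x^*)=\varphi^2T. \tag{2}$$

Like Tan et al. (2026), we assume $T>0$. Otherwise the zero vector already has value at least $T$.

## 3. Maximizing benefit minus cost with constant thresholds

Algorithm 1 is the first algorithm of Tan et al. (2026), merged with its search subroutine. We read the misprinted upper limit of that search as the largest feasible number of copies.

> **Algorithm 1.** Streaming with a given threshold $\tau>0$
>
> 1. Set $x\leftarrow0$.
> 2. For each arriving $e$, take the largest integer $l\ge0$ such that $x+l\chi_e$ is feasible and $f(l\chi_e\mid x)\ge\tau l\,\omega(e)$. Set $x\leftarrow x+l\chi_e$.
> 3. Return $x$.

The quantity $f(l\chi_e\mid x)-\tau l\,\omega(e)$ is concave in $l$ and vanishes at $0$, so binary search finds $l$ with $O(\log K)$ queries. Adding up the tests that were passed shows that, at all times,

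$$\tau\,\omega(x)\le f(x)\le g(x). \tag{3}$$

**Lemma 1:** If the output $x$ of Algorithm 1 satisfies $g(x)<\theta K\tau$, then

$$\varphi^2T\le\varphi\,g(x)+K\tau. \tag{4}$$

**Proof:** By (3), $\omega(x)<K-W+1$, so the budget always had room for one more copy of any element. Hence, if $x(e)<b(e)$, the level $l=x(e)$ passed the test and the level $l+1$ failed it. Subtracting these two inequalities bounds the marginal of $e$ just after its arrival. Marginals cannot increase later, so

$$f(\chi_e\mid x)<\tau\,\omega(e)\quad\text{whenever }x(e)<b(e). \tag{5}$$

Now pass from $x$ to $x\vee x^*$ one copy at a time. At most $x^*(e)$ copies of $e$ are added, and by (5) each raises $u$ by at most $\varphi^2v(\chi_e)+\tau\omega(e)$. Therefore

$$u(x^*)\le u(x\vee x^*)\le u(x)+\varphi^2v(x^*)+K\tau. \tag{6}$$

This says that $\varphi^2T\le u(x)+K\tau$. Finally, $u(x)\le\varphi g(x)$ by (2), because $f(x)\ge0$. ∎

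**Theorem 1:** With $\tau=T/K$, Algorithm 1 returns a feasible $x$ with $g(x)\ge\theta T$. In particular, for unit weights,

$$u(x)-v(x)\ge\tfrac{3-\sqrt5}{2}\,u(x^*)-v(x^*).$$

**Proof:** Otherwise Lemma 1 gives $\varphi^2T\le\varphi g(x)+T<(\varphi+1)T=\varphi^2T$. ∎

When $T$ is unknown, we keep a vector $x^d$ for the threshold $d/K$, where $d$ ranges over $\Gamma=\{(1+\varepsilon)^i:i\in\mathbb Z\}$. Only non-zero vectors are stored.

> **Algorithm 2.** Streaming without a given threshold
>
> Start with $z=0$ and all $x^d=0$. For each arriving $e$:
>
> 1. If $g(\chi_e)>g(z)$, set $z\leftarrow\chi_e$.
> 2. For each $d\in\Gamma$ with $g(z)<d\le Kg(z)$, update $x^d$ on $e$ as in Algorithm 1, with $\tau=d/K$.
> 3. Replace $z$ by a vector of largest $g$-value among $z$ and the updated vectors.
> 4. Delete every $x^d$ with $d\le g(z)$.
>
> At the end of the stream, return $z$.

**Theorem 2:** For $0<\varepsilon<1$, Algorithm 2 returns a feasible $z$ with $g(z)\ge(1-\varepsilon)\theta T$. It uses $O(K/\varepsilon)$ space and $O(\varepsilon^{-1}\log^2K)$ queries per element. In particular, for unit weights,

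$$u(z)-v(z)\ge(1-\varepsilon)T\ge\left(\tfrac{3-\sqrt5}{2}-\varepsilon\right)u(x^*)-v(x^*).$$

**Proof:** Let $B$ be the final value of $g(z)$, and take $d\in\Gamma$ with $d>B$. The vector $x^d$ is never deleted. It skips $e$ only when $d/K>g(z)\ge f(\chi_e)$, and then Algorithm 1 would take no copy of $e$ either. Thus $x^d$ is the output of Algorithm 1 for $\tau=d/K$, and $g(x^d)\le B$.

Lemma 1 now gives $\varphi^2T\le\varphi B+d$ for every $d\in\Gamma$ above $B/\theta$. The infimum of these $d$ is at most $(1+\varepsilon)B/\theta$, also when $B=0$. Hence

$$\varphi^2T\le\varphi B+(1+\varepsilon)B/\theta\le\varphi^2(1+\varepsilon)B/\theta,$$

and so $B\ge(1-\varepsilon)\theta T$.

Line 2 treats $O(\varepsilon^{-1}\log K)$ vectors. Each takes $O(\log K)$ queries and gains at most one non-zero coordinate. After line 4, inequality (3) shows that $x^d$ has at most $\omega(x^d)\le Kg(z)/d$ non-zero coordinates. Over $d>g(z)$, these bounds form a geometric series of sum $O(K/\varepsilon)$. ∎

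## 4. Maximizing benefit minus cost with non-unit weights

The proof of the corrected main result is now complete. This section reduces the loss caused by $\theta$.

The last step of Lemma 1 discards the term $f(x)/\varphi$. That term can pay for a threshold that rises as the budget fills, a device familiar from online knapsack problems (Zhou et al., 2008).

> **Algorithm 3.** Streaming with a rising threshold, starting at $\tau>0$
>
> 1. Set $x\leftarrow0$.
> 2. For each arriving $e$, repeat $x\leftarrow x+\chi_e$ as long as $x+\chi_e$ is feasible and $f(\chi_e\mid x)\ge\tau\,\omega(e)\left(1+\frac{3\omega(x)}{5K}\right)$.
> 3. Return $x$.

As copies are added, the left side of the test cannot increase and the right side grows. Binary search therefore still applies. Inequality (3) also remains valid.

**Lemma 2:** Suppose $W\le K/6$. If the output $x$ of Algorithm 3 satisfies $g(x)<K\tau$, then (4) holds.

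**Proof:** Let the accepted copies have weights $Ks_1,\dots,Ks_m$, in order, and put $s=\sum_i s_i$. Adding up the tests and using $\sum_i s_i^2\le s/6$, we get

$$1>\frac{f(x)}{K\tau}\ge s+\frac35\sum_{j<i}s_is_j\ge s+\frac3{10}\left(s^2-\frac s6\right).$$

The last expression increases for $s\ge0$ and equals $1$ at $s=5/6$. So $s<5/6$, and no copy was refused for lack of room.

Consequently (5), and with it (6), holds with $\tau(1+3s/5)$ in place of $\tau$. Since $K\tau s\le f(x)$ and $3/5<1/\varphi$, identity (2) gives

$$\varphi^2T\le u(x)+K\tau+\tfrac35K\tau s\le u(x)+f(x)/\varphi+K\tau=\varphi g(x)+K\tau.\qquad∎$$

**Theorem 3:** Suppose $W\le K/6$. With $\tau=T/K$, Algorithm 3 returns a feasible vector of value at least $T$. If Algorithm 2 uses the update of Algorithm 3, it returns a feasible vector of value at least $(1-\varepsilon)T$, within the space and query bounds of Theorem 2.

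**Proof:** The proofs of Theorems 1 and 2 apply with Lemma 2 in place of Lemma 1 and with $1$ in place of $\theta$. ∎

For heavier elements we use the standard comparison with the best single element, as in Huang et al. (2017). Line 1 of Algorithm 2 already makes this comparison.

**Theorem 4:** For every $W\le K$, the output of the unmodified Algorithm 2 satisfies

$$g(z)\ge(1-\varepsilon)\,\tfrac{5+\sqrt5}{10}\,T.$$

**Proof:** Let $B=g(z)$, take $d\in\Gamma$ with $d>2B$, and put $x=x^d$ and $\tau=d/K$. As in Theorem 2, $x$ is the output of Algorithm 1. If (5) failed for some $e$, then

$$\tau\bigl(\omega(x)+\omega(e)\bigr)\le f(x)+f(\chi_e\mid x)\le g(x)+g(\chi_e)\le2B<K\tau.$$

There would thus have been room for another copy of $e$. The subtraction in Lemma 1 would then prove (5) for $e$, a contradiction.

So (5) holds, and the rest of that proof gives $\varphi^2T\le\varphi B+d$. Taking the infimum over $d$ yields $\varphi^2T\le(1+\varepsilon)(\varphi+2)B$. It remains to note that $\varphi^2/(\varphi+2)=(5+\sqrt5)/10$. ∎

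## 5. Numerical examples

Both examples have $v=0$, a linear function $u$, and two elements arriving in the order $e_1,e_2$.

**Example 1 (the factor $\theta$ is exact):** For any $1\le W\le K$, let

$$\omega=(1,W),\qquad b=(K-W+1,\,1),\qquad u(x)=x(e_1)+(\varphi K+W)\,x(e_2).$$

The optimum is $x^*=(K-W,1)$, of value $\varphi^2K$. Thus $T=K$ and $\tau=1$. Algorithm 1 takes all $K-W+1$ copies of $e_1$, after which $e_2$ does not fit. Its value is exactly $\theta T$. Hence Theorem 1 above cannot be improved, and Theorem 1 of Tan et al. (2026) fails for every $K\ge W\ge2$.

**Example 2 (trying many thresholds does not suffice):** For $K>3$, let

$$\omega=(1,K),\qquad b=(1,1),\qquad u(x)=3x(e_1)+Kx(e_2).$$

Here $x^*=\chi_{e_2}$ and $T=K/\varphi^2$. When $e_1$ arrives, the algorithm in Theorem 2 of Tan et al. (2026) activates all of its guesses up to $3K/\varphi^2>K$. Each of its runs with threshold at most $1$ therefore takes $e_1$, and each run with a larger threshold rejects $e_2$. No run ends at $\chi_{e_2}$, and every other feasible vector has value at most $3$. For large $K$, this is below any fixed positive fraction of $T$.

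## 6. Conclusions

Inequality (4) yields the streaming guarantee for both known and unknown thresholds. For unit weights it gives both bounds of Tan et al. (2026) in full, with less space. For general integer weights, their fixed-threshold algorithm guarantees exactly the fraction $(K-W+1)/K$ of the stated value. A rising threshold restores the stated value when no weight exceeds $K/6$.

## 7. Limitations and future work

When $W>\max\{1,K/6\}$, we prove only the weaker bounds of Theorems 1, 2 and 4. The examples refute the published algorithms, but they do not rule out a different algorithm that reaches $(1-\varepsilon)T$ for all weights.

For $v=0$, such an algorithm would have to beat the one-pass ratio $0.363$ of Huang et al. (2017). Huang and Kakimura (2021) obtained $2/5-\varepsilon$ in that case, and Hajiaghayi et al. (2026) obtained $1/2-\varepsilon$. We do not know whether their methods accommodate a linear cost. The separate non-submodular result of Tan et al. (2026) is not treated here.
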